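# The feasibility sets of continuous linear programs with constant coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Bellman's continuous linear program with constant matrices and linear data, in the space of bounded measurable functions, and let its right hand side depend affinely on a non-negative parameter vector. We prove that the sets of feasible parameters are exactly the σ-compact convex subsets of the orthant. For rational data they are exactly the effectively σ-compact ones. In dimension $n$, one system of integer matrices with $O(n)$ rows and columns produces all these sets, and it is separated except for five rows. It follows that the optimal value, along a parabola of right hand sides, can be the Dirichlet function. No lower semicontinuous dual over a σ-compact space of dual variables closes the duality gap of that family.

## 1. Introduction

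Continuous linear programming began with Bellman's bottleneck problems [4]. With constant matrices and linear data, the problem is to find a bounded measurable $u$ which solves

$$
\text{CLP}\qquad
\begin{aligned}
\max\ &\int_0^T(\gamma+(T-t)c)'u(t)\,dt\\
\text{s.t. }&Au(t)+\int_0^tBu\le\alpha+at,\qquad u(t)\ge0,
\end{aligned}\tag{1}
$$

where the constraints hold for almost all $t\in[0,T]$.

A central aim of the subject has been a theory of (1) parallel to that of linear programming (LP). Tyndall [20] and Grinold [8] proved duality theorems under algebraic or boundedness conditions. Perold [11] and Anstreicher [2] worked towards a simplex method. Anderson and Nash [1] survey this early work.

The aim was reached for separated problems (SCLP). Pullan [12,13] described their solutions and found a dual with no gap. Weiss [22] gave a finite simplex algorithm, which rests on the fact that the feasible boundary values form a polyhedral cone, tiled by polyhedral validity regions. Shindin and Weiss [17] extended the duality theory to impulse controls. The non-separated problem is listed as an open direction in [16].

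In this paper we determine what takes the place of polyhedra in the non-separated problem. To measure the distance from the separated case we use the following special case of (1):

$$
\begin{aligned}
\max\ &\int_0^T\big((\gamma+(T-t)c)'u(t)+d'x(t)\big)\,dt\\
\text{s.t. }&\int_0^t(Gu+Ex)+Fx(t)\le\alpha+at,\\
&Hu(t)\le b,\qquad x(t),u(t)\ge0.
\end{aligned}\tag{2}
$$

Here $u$ are the controls and $x$ the states. For $E=0$ this is the SCLP of [22]. We call a row in which $E$ is non-zero a *coupling row*. In particular we:

- Show that the feasibility sets of (1), for non-negative parameters, are exactly the σ-compact convex sets. Five coupling rows suffice, and three suffice for compact sets.
- Characterize the feasibility sets of problems with rational data.
- Characterize the optimal value functions from the unit cube to $[0,1]$.
- Exhibit a family of solvable problems on which every dual from a broad class has a gap.

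For comparison, LP represents only polyhedra, and some natural polytopes need exponentially many inequalities [6]. Semidefinite programming misses some convex semialgebraic sets [15], but it has a dual which needs no constraint qualification [14]. CLP represents every compact convex set in linear size, and it has no such dual.

Two ingredients have well known origins. The first is chattering, discovered by Fuller [7]; see Zelikin and Borisov [23]. Section 2 gives a variant of Fuller's example in which all the numbers are rational. The second is the simulation of computation by linear inequalities in discrete time. We use the stack encoding of Siegelmann and Sontag [18], and the evaluation of circuits by LP, which goes back to Dobkin, Lipton and Reiss [5]. The closest related simulations are those of Balaji et al. [3] for value iteration and of [10] for linear constraint loops. Our contribution is the exact representation theorem for CLP and its consequences.

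Section 2 presents the example, and Section 3 states the results. Section 4 carries out the construction in discrete time, Section 5 transfers it to continuous time, and Section 6 verifies it. Section 7 removes the assumption of computability and completes the proofs. Section 8 discusses the scope of the results.

## 2. A simple example

Throughout the constructions $r=1/41$, $T=1/4$, and $\tau=T-t$ is the remaining time. Define $\xi$ by $\xi(0)=0$ and

$$
2\xi(\tau)=\tau^2-\tfrac{2}{21}\tau+\tfrac1{841}=(\tau-\tfrac7{87})(\tau-\tfrac3{203})\quad(r\le\tau\le1),\qquad
\xi(r\tau)=-r^2\xi(\tau)\quad(\tau>0).
$$

Substitution gives $\xi(r)=-r^2\xi(1)$ and $\xi'(r)=-r\xi'(1)$. Hence $\xi$ is well defined and continuously differentiable, with

$$
\xi''=(-1)^k\ \text{ on }(r^{k+1},r^k),\qquad \xi'(r^k)=\tfrac{20}{21}(-r)^k .
$$

On $[r,1]$ each of $\xi'$ and $\xi$ changes sign once, from negative to positive, at $1/21$ and $7/87$ respectively. Let

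$$
\kappa=\frac{1-\frac{82}{261}+(\frac{287}{2523})^2}{1-(\frac{41}{609})^2}=0.7019\ldots,\qquad
J(\eta)=\int_0^T\big(|\eta|+\kappa\tau|\eta'|\big)\,d\tau .
$$

All the sign changes occur at rational points, so $J(\xi)$ is a rational number plus a geometric series with rational terms. Thus $J(\xi)$ is rational.

**Proposition 1.** *Let $\eta'$ be Lipschitz with $|\eta''|\le1$, and let $\eta(T)=\xi(T)$, $\eta'(T)=\xi'(T)$. If $J(\eta)\le J(\xi)$ then $\eta=\xi$ on $[0,T]$.*

*Proof.* Let $\Phi_1''=\operatorname{sgn}\xi$ and $\Phi_2'=\tau\operatorname{sgn}\xi'$, with $\Phi_1(0)=\Phi_1'(0)=\Phi_2(0)=0$. Both functions satisfy $\Phi_i(r\tau)=-r^2\Phi_i(\tau)$. Also $\Phi_1(\tau)=\lambda^2\xi(\tau/\lambda)$ with $\lambda=287/87$. On $[7/87,1]$ this gives

$$
2\Phi_1=\tau^2-\tfrac{82}{261}\tau+(\tfrac{287}{2523})^2,\qquad 2\Phi_2=\tau^2-(\tfrac{41}{609})^2 .
$$

Put $\varphi=\Phi_1-\kappa\Phi_2$. Then $\varphi(1)=0$ and $\varphi'(1)=1-\kappa-41/261>0$. By scaling, $\varphi(r)=0$ and $\varphi'(r)<0$.

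Since $0<\kappa<1$, the function $\varphi$ is concave on $[r,7/87]$ and convex on $[7/87,1]$. Hence $\varphi<0$ on $(r,1)$. By scaling, $\varphi\ne0$ and $\xi''=-\operatorname{sgn}\varphi$ almost everywhere. Convexity and integration by parts now give

$$
J(\eta)-J(\xi)\ge\int_0^T\big(\Phi_1''(\eta-\xi)+\kappa\Phi_2'(\eta-\xi)'\big)
=\int_0^T\varphi\,(\eta-\xi)''=\int_0^T(\varphi\eta''+|\varphi|).
$$

The last integrand is non-negative, and it vanishes only where $\eta''=\xi''$. ∎

We now write this in forward time. Take a control $v$ and states $s,\hat s,f$, subject to

$$
\begin{gathered}
|v|\le1,\qquad s(t)=\xi'(T)-\int_0^tv,\qquad |s|\le\hat s\le1,\qquad 0\le f\le1,\\
\pm\Big(\xi(T)-\int_0^ts\Big)+\kappa\int_0^t\hat s\le f(t),\qquad \int_0^tf\le J(\xi).
\end{gathered}\tag{3}
$$

Here and below, a bounded signed variable is made non-negative by adding a constant, and an unbounded one is written as a difference. So (3) has the form (2), with three coupling rows.

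Given a solution of (3), set $\eta(T-t)=\xi(T)-\int_0^ts$. Then $J(\eta)\le\int_0^Tf\le J(\xi)$, so $\eta=\xi$. Conversely $\xi$ gives a solution, with $\hat s=|s|$ and $f=|\xi(T-t)|+\kappa\int_0^t|s|$.

Let $t_0=0$ and $t_k=T-r^k$ for $k\ge1$, and put

$$
\sigma^0=\tfrac12\big(\tau-\tfrac{21}{20}s\big),\qquad \sigma^1=\tfrac12\big(\tau+\tfrac{21}{20}s\big).
$$

We have proved:

**Corollary 1 (Clock).** *System (3) is feasible. In each of its solutions, on $(t_k,t_{k+1})$, we have $v=(-1)^k$ and $\sigma^0,\sigma^1$ are affine. For $k\ge1$,*

$$
\sigma^i(t_k)=\begin{cases}0,&k\equiv i\pmod 2,\\ r^k,&\text{otherwise.}\end{cases}
$$

*Also $\sigma^0(0)=3/160$ and $\sigma^1(0)=37/160$.*

## 3. Theory

### 3.1. Feasibility sets

A *family* is a problem (1) or (2) whose right hand side vectors are affine functions of $z\in\mathbb R^n_+$, all other data being fixed. It is *rational* if all the coefficients and $T$ are rational. Its *feasibility set* consists of those $z$ for which a feasible solution exists. We write $V(z)$ for the supremum of the objective.

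For $E=0$ the feasibility set of (2) is a polyhedron. Indeed, a feasible control may be replaced by its average, and the states may then be interpolated linearly between $0$ and $T$.

A set is *σ-compact* if it is a countable union of compact sets $K_N$. We may assume $K_N\subseteq[0,N]^n$. It is *effectively σ-compact* if the $K_N$ can be chosen so that an algorithm lists, given $N$, rational open boxes whose union is the complement of $K_N$. *Effectively compact* has the same meaning for a single set.

We use standard facts of computable analysis [21]. Effective compactness is preserved, uniformly, by finite unions, products and computable images, and hence by convex hulls. If a strict rational linear inequality holds on an effectively compact set, this can be confirmed in finite time.

**Theorem 1 (Representation Theorem).** *For each $n\ge1$ there are integer matrices $G,E,F,H$, with $O(n)$ rows and columns and five coupling rows, such that the following are equivalent for $C\subseteq\mathbb R^n_+$:*

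*(i) $C$ is the feasibility set of a family (1).*

*(ii) $C$ is convex and σ-compact.*

*(iii) $C$ is the feasibility set of a family (2) with these matrices.*

*The equivalence also holds with rational families in (i) and (iii), and effectively σ-compact sets in (ii).*

Call a family *bounded* if all its feasible solutions are bounded by one constant.

**Theorem 2 (Bounded problems).** *For $C\subseteq[0,1]^n$, Theorem 1 holds with bounded families, with compact in place of σ-compact, and with three coupling rows in place of five.*

These theorems, and the results of Sections 3.2 and 3.3, are proved in Section 7.

### 3.2. Optimal values

Recall that a set of integers or rationals is $\Sigma^0_2$ if it is defined by a condition "there is $N$ such that for all $j$, $\ldots$" with a decidable final clause. Equivalently, it can be enumerated with an oracle for the halting problem.

**Theorem 3 (Optimal values).**

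*(i) A function $f:[0,1]^n\to[0,1]$ is the optimal value on the cube of some family (1) if and only if it is concave and every set $\{f>q\}$ is σ-compact. In particular, every continuous concave $f$ occurs.*

*(ii) A number $V\in[0,1]$ is the optimal value of a rational problem (1) if and only if $\{q\in\mathbb Q:q<V\}$ is $\Sigma^0_2$.*

**Corollary 2.** *For some fixed integer matrices, deciding feasibility of (2) from its rational right hand side is $\Sigma^0_2$-complete.*

Arbitrary convex sets also appear among the bottleneck problems which satisfy Tyndall's sign conditions.

**Corollary 3.** *Let $C\subseteq[0,1]^n$ be compact and convex. There are a bounded family (1), with $A\ge0$, $B\le0$ and positive right hand side for $z\in[0,1]^n$, and an affine function $V^*$, such that on the cube $V\le V^*$, with equality exactly on $C$.*

### 3.3. Duality

Consider problems indexed by $\theta\in[0,1]$, with values $V(\theta)$. A *σ-compact dual* consists of a topological space $\mathcal Y$, which is an increasing union of compact sets $\mathcal Y_N$, and a function $D:[0,1]\times\mathcal Y\to\mathbb R\cup\{+\infty\}$, such that:

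- $D$ is lower semicontinuous on each $[0,1]\times\mathcal Y_N$;
- $D(\theta,y)\ge V(\theta)$ for all $\theta,y$ (weak duality).

Here $D$ is the dual objective, set to $+\infty$ at infeasible points. The space $\mathcal Y$ may be any dual Banach space with its weak* topology, such as $L^\infty$ or a space of measures. Auxiliary variables and nonlinear constraints are allowed, provided that $D$ stays lower semicontinuous on bounded sets.

**Theorem 4 (No strong dual).** *There is a problem (2) with rational coefficients and five coupling rows, in which $\alpha=\alpha_0+\theta\alpha_1+\theta^2\alpha_2$ and all other data are fixed, such that:*

*(i) For every $\theta\in[0,1]$ an optimal solution exists, and $V(\theta)$ equals $1$ for rational $\theta$ and $0$ for irrational $\theta$.*

*(ii) Every σ-compact dual has a gap of at least $1$ for all $\theta$ in a dense $G_\delta$ subset of $[0,1]$.*

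There is also an obstruction for a single problem.

**Corollary 4.** *Some rational problem (1) has a finite optimal value which is not the optimal value of any rational minimization problem with constraints and objective of the form (1).*

### 3.4. Convex sets and lists of inequalities

**Proposition 2.** *For a family (1), the feasibility set and the sets $\{V>q\}$ are convex and σ-compact, and $V$ is concave. For a rational family these sets are effectively σ-compact, uniformly in rational $q$. For a bounded family, the feasibility set meets $[0,1]^n$ in a compact set, which is effectively compact if the family is rational.*

*Proof.* Convexity and concavity follow by mixing solutions. Let $K_N$ be the set of $z\in[0,N]^n$ which admit a solution with $0\le u\le N$.

Average such a solution over $j$ intervals of equal length. The resulting step function violates the constraints by at most $c_N/j$, where $c_N$ is computed from $N$ and the norms of the data. Let $P_{N,j}$ be the set of $z\in[0,N]^n$ which admit a step function $0\le u\le N$ on these intervals with at most this violation. It is a polytope, computable for rational data, and it contains $K_N$.

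If $z\in P_{N,j}$ for all $j$, a weak* limit of a subsequence of the step functions is a feasible solution. Hence $K_N=\bigcap_jP_{N,j}$. The feasibility set is $\bigcup_NK_N$, and on the cube a single $N$ suffices for a bounded family.

For $\{V>q\}$, add the requirement that the objective be at least $q+1/N$, and treat it in the same way. ∎

By a *form* we mean an affine function of $z$ with integer coefficients.

**Proposition 3.** *Let $C\subseteq[0,1]^n$ be convex.*

*(i) If $C$ is σ-compact, there is a set $\mathcal L$ of forms with $C=\{z\in[0,1]^n:\sup_{\ell\in\mathcal L}\ell(z)<\infty\}$.*

*(ii) If $C$ is compact, there is a set $\mathcal L$ of forms with $C=\{z\in[0,1]^n:\ell(z)\le0\text{ for all }\ell\in\mathcal L\}$.*

*Under the corresponding effective hypotheses, $\mathcal L$ is computably enumerable.*

Part (i) is a version of the known fact that σ-compact convex sets are projections of closed convex sets. We include a proof because we need its effective form.

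*Proof.* For (ii) take all the forms which are negative on $C$, and use strict separation.

For (i) write $C=\bigcup_{N\ge1}K_N$. Let $\mathcal L$ consist of the forms which satisfy $\ell<N$ on $K_N$ for every $N$. Only the finitely many $N\le\max_{[0,1]^n}\ell$ need to be checked, so $\mathcal L$ is enumerable in the effective case. The supremum is clearly finite on $C$. If $C$ is empty, then $\mathcal L$ contains all forms and there is nothing more to prove.

Suppose now that $C$ is not empty and that the supremum at $z$ is $S<\infty$. Let $\psi$ be a real affine function with $\psi\le N$ on each $K_N$. Rounding its coefficients down and subtracting $1$ gives a member of $\mathcal L$. Hence $\psi(z)\le S+n+2$. By separation, $(z,S+n+2)$ lies in the closed convex hull of $\bigcup_NK_N\times[N,\infty)$.

By Carathéodory's theorem, $z$ is therefore a limit of convex combinations $\sum_{i=0}^{n+1}\mu_iz^i$, with $z^i\in K_{N_i}$ and $\sum\mu_iN_i$ bounded. Pass to a subsequence along which all $\mu_i$ and $z^i$ converge. If $\mu_i$ has a positive limit, then $N_i$ is bounded, and the limit of $z^i$ belongs to $C$. So $z$ is a finite convex combination of points of $C$. ∎

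## 4. Construction in discrete time

A *staircase system* is a finite set of rational inequalities

$$PX_{k-1}+RX_k\le\beta,\qquad k=1,2,\ldots,\tag{4}$$

which includes upper and lower bounds on every coordinate of $X_{k-1}$ and $X_k$. A *run from $z$* is an infinite solution with $X_0=(z,0)$.

**Proposition 4.** *Let $\mathcal L$ be a computably enumerable set of forms in $n$ variables. There is a staircase system with $O(n)$ coordinates and inequalities, including coordinates $w$ and $\delta$, such that:*

*(i) In every run from $z$ we have $z\in[0,1]^n$. For $k\ge1$, $\delta_k=2^{-k}$, and $w_k/r^k$ is non-negative and non-decreasing. Moreover $\sup_kw_k/r^k\ge\ell(z)$ for all $\ell\in\mathcal L$.*

*(ii) If $z\in[0,1]^n$, $N\ge0$, and $\ell(z)\le N$ for all $\ell\in\mathcal L$, then there is a run from $z$ with $w_k\le r^k\min(N,k)$.*

*Proof.* The system has two parts. The first does not involve $z$, and forces a fixed sequence of instructions. The second applies these instructions linearly to $z$.

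**The instructions.** Put $z_0=1$. The instructions act on an accumulator. They are *add $z_i$* and *subtract $z_i$*, for $0\le i\le n$, together with *test and reset* and *idle*.

A machine with two binary stacks can enumerate $\mathcal L$. For each form $\ell$, it issues the additions and subtractions which produce $\ell(z)$, followed by a test. At all its other steps it issues *idle*. We use a universal machine with the program on one stack, so $O(n)$ control states suffice.

Following [18], encode a stack with bits $b_1,b_2,\ldots$ from the top by $x=\sum(2b_i+1)4^{-i}$. Write $a_+=\max(a,0)$.

- The indicator of an empty stack is $(1-4x)_+$, and that of top bit $1$ is $(4x-2)_+-(4x-3)_+$.
- The conjunction of three indicators is $(a_1+a_2+a_3-2)_+$. This gives an indicator $\chi$ for each line of the transition table.
- Each line replaces $x$ by $\psi(x)$, which is one of $x$, $(x+1)/4$, $(x+3)/4$, $4x-1$, $4x-3$. The new stack is the sum over the lines of $(\psi(x)-4(1-\chi))_+$.
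- The indicators of the new state and of the instruction are sums of the $\chi$.

Thus the computation is a sequence of numbers in $[0,2]$ satisfying

$$g_j=\Big(\omega_j+\sum_{1\le i<j}L_{ji}g_i\Big)_+,\qquad j\ge1.\tag{5}$$

Each machine step occupies a block of $m=O(n)$ indices, one of which carries the constant $1$. The coefficients are rational and satisfy $L_{j+m,i+m}=L_{ji}$. They vanish unless $i$ is in the block of $j$ or in the preceding block. The rational constants $\omega_j$ contain the initial configuration, and vanish for $j>m$.

**Forcing the computation.** Choose a rational $0<\varepsilon\le1/2$ with $\sum_{j>i}\varepsilon^{j-i}|L_{ji}|\le1/2$ for all $i$. In place of (5), impose on unknowns $g_j,p_j\in[0,2]$ and $\pi_j\in[0,4]$ the linear conditions

$$
\begin{gathered}
\hat g_j:=g_j-\omega_j-\sum_{i<j}L_{ji}g_i\ge0,\qquad
\hat p_i:=1-p_i+\sum_{j>i}\varepsilon^{j-i}L_{ji}p_j\ge0,\\
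\pi_j=g_j+\varepsilon\pi_{j+1},\qquad \varepsilon\pi_1=\sum_{j\le m}\varepsilon^j\omega_jp_j .
\end{gathered}\tag{6}
$$

By boundedness $\varepsilon\pi_1=\sum\varepsilon^jg_j$. For any bounded $g$ and $p$, rearranging absolutely convergent series gives

$$\sum_j\varepsilon^jg_j-\sum_j\varepsilon^j\omega_jp_j=\sum_j\varepsilon^j(g_j\hat p_j+\hat g_jp_j).\tag{7}$$

By halving $\varepsilon$ we may assume that the bound $1/2$ above is $1/4$. Then $p_j+\hat p_j\ge1/2$. In a solution of (6) every term on the right of (7) vanishes. Hence $g_j=0$ or $\hat g_j=0$ for each $j$, which is (5).

Conversely, let $g$ satisfy (5). Define $p$ by

$$
p_i=0\ \text{ if }\hat g_i>0,\qquad p_i=1+\sum_{j>i}\varepsilon^{j-i}L_{ji}p_j\ \text{ if }\hat g_i=0 .
$$

The right hand side is a contraction of $[0,2]^{\mathbb N}$ in the supremum norm, so a solution exists. It has $\hat p\ge0$ and makes the right side of (7) zero. With $\pi_j=\sum_{i\ge0}\varepsilon^ig_{j+i}$ we obtain a solution of (6).

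Put block $k$ of $(g,p,\pi)$ into $X_k$. Each condition in (6) involves at most two consecutive blocks. Apart from conditions on the first block, they are the same for all $k$.

**Executing the instructions.** Add to $X_k$ a copy of $z\in[0,1]^n$, carried unchanged from $X_0$. Add also coordinates $y_k\in[0,1]^{n+1}$, $h_k\in[-1,1]$ and $w_k,\delta_k\in[0,1]$, with

$$
\begin{gathered}
y_1=r(1,z),\qquad h_1=0,\qquad \delta_1=\tfrac12,\\
y_{k+1}=ry_k,\qquad w_{k+1}\ge rw_k,\qquad \delta_{k+1}=\tfrac12\delta_k .
\end{gathered}
$$

According to the instruction in block $k$, require:

- for *add* or *subtract* $z_i$: $h_{k+1}=r(h_k\pm y_{k,i})$;
- for *idle*: $h_{k+1}=rh_k$;
- for *test and reset*: $h_k\le w_k$ and $h_{k+1}=0$.

All coordinates are bounded, and (6) forces each instruction indicator $\chi$ to be $0$ or $1$. So each conditional inequality becomes linear on adding a large multiple of $1-\chi$ to its right hand side. The same device distinguishes the first stage from the later ones, using a coordinate which is $0$ in $X_0$ and is required to be $1$ afterwards. This gives a system (4) of size $O(n)$.

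If $\ell$ is tested at stage $k$, then $h_k=r^k\ell(z)$. This proves (i).

For (ii), note that $|h_k|\le kr^k\le1$. Let $w_k/r^k$ be the maximum of $0$ and the values tested up to stage $k$. ∎

## 5. Construction in continuous time

We store the even and the odd terms of a run in two registers, and use the clock to update them in turn. Let $M$ be a large integer. The constraints are as follows.

**• Clock.** Impose (3).

**• Registers.** With vector controls $u^0,u^1$, put $Y^0(t)=(z,0)+\int_0^tu^0$ and $Y^1(t)=\int_0^tu^1$. Require, in each coordinate,

$$|u^0|\le M(1-v),\qquad |u^1|\le M(1+v).\tag{8}$$

**• Transitions.** For $i=0,1$ require

$$rPY^{1-i}(t)+RY^i(t)\le(T-t)\beta+M\sigma^i(t)\mathbf 1 .\tag{9}$$

**• Growth.** With a control $\nu$ of unrestricted size and sign, and a state $\zeta(t)=\int_0^t\nu$, require

$$Y^1_w(t)-M\sigma^1(t)\ \le\ \int_0^t\zeta\ \le\ M\big(Y^1_\delta(t)+\sigma^1(t)\big).\tag{10}$$

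The subscripts $w$ and $\delta$ select coordinates. Constraints (8) involve only controls, and (9) involves no integrals of states. The coupling rows are thus the three in (3) and the two in (10). The parameter $z$ appears only in $\alpha$.

## 6. Verification of the construction

**Proposition 5.** *For $M$ large enough, independently of $z$:*

*(i) Every solution of (3), (8), (9) yields a run from $z$, given by $X_k=r^{-k}Y^{k\bmod2}(t_k)$.*

*(ii) Every run arises in this way, from a solution in which $Y^0,Y^1$ are affine on each $[t_k,t_{k+1}]$.*

*Proof.* (i) By Corollary 1 and (8), $Y^{k\bmod2}$ is constant on $[t_k,t_{k+1}]$. So at time $t_k$, $k\ge1$, the registers contain $r^{k-1}X_{k-1}$ and $r^kX_k$. Both sides of (9) are continuous, so (9) holds at $t_k$. For $i\equiv k$ we have $\sigma^i(t_k)=0$, and (9) is (4) multiplied by $r^k$.

(ii) Give the registers these values and interpolate linearly. The values at $t_k$ are $O(r^k)$, and $t_{k+1}-t_k\ge r^k/5$. Hence the slopes are uniformly bounded, and (8) holds for large $M$.

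It suffices to check (9) at the times $t_k$. Where $\sigma^i(t_k)=0$ it is (4). Elsewhere $\sigma^i(t_k)\ge3r^k/160$, and all the other terms are $O(r^k)$. ∎

**Proposition 6.** *Use the staircase system of Proposition 4. For $M$ large enough, independently of $z$, the system (3), (8)–(10) is feasible if and only if $z\in[0,1]^n$ and $\sup_{\ell\in\mathcal L}\ell(z)<\infty$.*

*Proof.* Take a solution and the run which it yields. Since $\nu$ is bounded, $Z(t)=\int_0^t\zeta$ has a Lipschitz derivative. For odd $k$, (10) reads

$$0\le r^kw_k\le Z(t_k)\le Mr^k2^{-k}.$$

As $T-t_k=r^k$, this forces $Z(T)=\dot Z(T)=0$. Hence $Z(t_k)\le\frac12\|\nu\|_\infty r^{2k}$. So $w_k/r^k$ is bounded for odd $k$, and by monotonicity for all $k$. Proposition 4(i) gives the conclusion.

Conversely, let $N\ge1$ bound all the $\ell(z)$. Take the run of Proposition 4(ii) and the piecewise affine registers of Proposition 5(ii). Since $j\le r^{-j/2}$,

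$$r^jw_j\le\min(Nr^{2j},r^{3j/2}).$$

On $[t_k,t_{k+1}]$ the register $Y^1$ interpolates values with indices $j\ge k-1$, and for these $r^j\le r^{-2}\tau$. Therefore

$$Y^1_w\le r^{-4}\min(N\tau^2,\tau^{3/2}).$$

On the other side, $Y^1_\delta+\sigma^1\ge\tau^{3/2}$ at every $t_k$. Since $\tau^{3/2}$ is convex, this holds throughout. The function

$$Z=\frac{2r^{-4}\tau^2}{\sqrt{\tau+N^{-2}}}$$

is smooth on $[0,T]$, and lies between $r^{-4}\min(N\tau^2,\tau^{3/2})$ and $2r^{-4}\tau^{3/2}$. It thus lies between the two bounds in (10) when $M\ge2r^{-4}$.

The lower bound in (10) is negative near $t=0$. We may therefore multiply $Z$ there by a smooth cutoff with values in $[0,1]$, so that $Z$ vanishes near $0$. Now take $\zeta=\dot Z$ and $\nu=\ddot Z$. ∎

**Proposition 7.** *Every effectively σ-compact convex $C\subseteq[0,1]^n$ is the feasibility set of a rational family (2) with $O(n)$ rows and columns and five coupling rows, in which only $\alpha$ depends on $z$. If $C$ is effectively compact, the family can be taken bounded, with three coupling rows.*

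*Proof.* The first statement follows from Propositions 3(i) and 6.

For the second, use Proposition 3(ii), add $w_k=0$ to (4), and omit the growth constraints. Proposition 4 with $N=0$, together with Proposition 5, shows that the feasibility set is $C$. All the remaining variables are bounded by (3) and (8). ∎

## 7. The construction with no assumptions

We remove the assumption of computability by placing all convex sets inside a single effective one. Universal convex sets with two additional dimensions go back to Grząślewicz [9].

Let $\ell_1,\ell_2,\ldots$ be a computable list of all the forms in $n$ variables. Let $W_0,W_1,\ldots$ be the standard list of the computably enumerable sets of positive integers. Let $\Theta$ consist of the Cantor set and the points $\theta_e=3^{-e}/2$, $e\ge0$. The latter lie outside the Cantor set and accumulate only at $0$. Define

$$S_\theta=S\ \text{ for }\theta=\sum_{i\in S}2\cdot3^{-i},\qquad S_{\theta_e}=W_e,$$

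and for $N\ge0$ put

$$U_N=\{(\theta,\theta^2,z):\ \theta\in\Theta,\ z\in[0,1]^n,\ \ell_i(z)\le N\text{ for all }i\in S_\theta\}.$$

The set $\Theta$ is effectively compact, and the condition $i\in S_\theta$ is effectively open in $\Theta$. Hence the $U_N$ are effectively compact, uniformly in $N$. It follows that $U=\operatorname{conv}\bigcup_NU_N$ is effectively σ-compact, and that $U^*=\operatorname{conv}U_0$ is effectively compact.

A point $(\theta,\theta^2)$ is not a convex combination of other points of the parabola. So for $\theta\in\Theta$ the sections of $U$ and $U^*$ over this point are, respectively,

$$\{z\in[0,1]^n:\sup_{i\in S_\theta}\ell_i(z)<\infty\},\qquad \{z\in[0,1]^n:\ell_i(z)\le0\text{ for all }i\in S_\theta\}.\tag{11}$$

By Proposition 3, these include all σ-compact, respectively all compact, convex subsets of the cube. The effective ones occur at the rational points $\theta_e$.

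*Proof of Theorem 2.* Proposition 2 gives (i)⇒(ii), and (iii)⇒(i) is immediate. For (ii)⇒(iii), apply Proposition 7 to $U^*$ and clear denominators in each row. The matrices depend only on $n$. Now fix the first two parameters at the appropriate $(\theta,\theta^2)$. ∎

*Proof of Theorem 1.* For subsets of the cube, argue in the same way with $U$.

For general $C\subseteq\mathbb R^n_+$, the injective map $z\mapsto z/(1+\mathbf 1'z)$ sends $C$ to a subset $\tilde C$ of the cube. It preserves convexity, σ-compactness and effective σ-compactness. Take the family for $\tilde C$ at the parameter $z/(1+\mathbf 1'z)$, and multiply its right hand sides by $1+\mathbf 1'z$. This does not affect feasibility or the matrices, and the new right hand sides are affine in $z$. ∎

To obtain optimal values we turn one parameter into a decision variable.

**Proposition 8.** *Let $C\subseteq[0,1]^{n+1}$ be convex and σ-compact, $n\ge0$. There is a family (2) with five coupling rows, in which only $\alpha$ depends on $z$, such that*

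$$V(z)=\sup\{y:(z,y)\in C\}.$$

*An optimal solution exists whenever this supremum is attained. If $C$ is effectively σ-compact, the family is rational.*

*Proof.* Assume first that $C$ is effective. Apply the construction to $\{(z,\bar y):(z,1-\bar y)\in C\}$, with one change. Set the coordinate $\bar y$ of $X_0$ to zero, and omit the equation which copies it to $X_1$. Its value is then chosen freely in $X_1$, and is used in all the other equations.

Add a control $\mu\ge0$ and the separated row $r\int_0^t\mu\ge Y^1_{\bar y}(t)$. At $t_1$ this gives $\int_0^T\mu\ge\bar y$. Equality is attainable with the piecewise affine registers, since these have $Y^1_{\bar y}\le r\bar y$.

Maximize $1-\int_0^T\mu$, where the constant is supplied by a control fixed at $1/T$. By the proof of Proposition 6, a value $\bar y$ can be chosen exactly when $(z,1-\bar y)\in C$. The result follows.

For general $C$, apply this to the set $U$ built for dimension $n+1$, and fix $(\theta,\theta^2)$. ∎

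*Proof of Theorem 3.* Necessity in both parts follows from Proposition 2.

For sufficiency in (i), apply Proposition 8 to

$$C=\big([0,1]^n\times\{0\}\big)\cup\bigcup_{q\in\mathbb Q,\ q>0}\{f>q\}\times[0,q].$$

This set is σ-compact. It consists of the points with $y=0$ or $0<y<f(z)$, so it is convex.

For (ii), suppose that $q<V$ if and only if there is $N$ such that a decidable condition $Q(q,N,j)$ holds for all $j$. For rational $q\in[0,1]$, let $K_{q,N}$ be $[0,q]$ if $Q(q,N,j)$ holds for all $j$, and $\{0\}$ otherwise. These sets are uniformly effectively compact, with union $\{0\}\cup[0,V)$. Apply Proposition 8 with $n=0$. ∎

*Proof of Theorem 4.* Apply Proposition 8 to the convex hull of the points $(\theta,\theta^2,0)$, $\theta\in[0,1]$, and $(\theta,\theta^2,1)$, $\theta\in[0,1]\cap\mathbb Q$. This set is effectively σ-compact. Its section over $(\theta,\theta^2)$ is $[0,1]$ for rational $\theta$ and $\{0\}$ otherwise. This proves (i).

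Given a σ-compact dual, let

$$\Delta_N=\{\theta:\ D(\theta,y)\le1-1/N\text{ for some }y\in\mathcal Y_N\}.$$

This set is closed, by compactness and lower semicontinuity. By weak duality it contains no rational, so it is nowhere dense. By Baire's theorem, the irrationals outside all the $\Delta_N$ form a dense $G_\delta$. On this set $V(\theta)=0$ and $\inf_yD(\theta,y)\ge1$. ∎

*Proof of Corollaries 2 and 4.* The set $\mathrm{FIN}=\{e:W_e\text{ is finite}\}$ is $\Sigma^0_2$-complete, and is not decidable with an oracle for the halting problem [19].

Feasibility is $\Sigma^0_2$ by the proof of Proposition 2. Given $e$, compute an index $e'$ such that $\{\ell_i:i\in W_{e'}\}$ is the set of constant forms with values in $W_e$. By (11), the problem for $U$ is feasible at $(\theta_{e'},\theta_{e'}^2,0)$ exactly when $e\in\mathrm{FIN}$. This proves Corollary 2.

By Theorem 3(ii), $V=\sum_{e\in\mathrm{FIN}}4^{-e-1}$ is the value of a rational problem. If it were also the value of a rational minimization problem, then $\{q\in\mathbb Q:q>V\}$ would be $\Sigma^0_2$ as well. With a halting oracle we could then approximate $V$ to any precision. Its digits in base $4$, which are all $0$ or $1$, would decide $\mathrm{FIN}$. This proves Corollary 4. ∎

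*Proof of Corollary 3.* Take a bounded family for $C$ from Theorem 2. After adding slacks and rescaling, for $z$ in the cube it is a system of equations in variables $0\le u\le\mathbf 1$. Introduce $\bar u\ge0$ and the equations $u+\bar u=\mathbf 1$.

To each original equation add $M_1\mathbf 1'(u+\bar u)(t)-M_2\int_0^t\mathbf 1'(u+\bar u)$ on the left, and the known value of this expression on the right. Choose $M_2$ large, and then $M_1$ large. The system now has $A\ge0$, $B\le0$ and a positive right hand side.

Relax every equation to $\le$, and maximize the integral of the sum of all the left hand sides. This objective has the form in (1). The variables remain bounded by $1$, and the maximum is attained by weak* compactness. It is at most the integral $V^*(z)$ of the sum of the right hand sides. Equality holds exactly when all the equations can be satisfied, that is, when $z\in C$. ∎

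## 8. Remarks

The constraints (3) have no strictly feasible solution, and the control $\nu$ in (10) has no prescribed bound. Theorem 4 therefore does not conflict with duality theorems which assume a Slater or boundedness condition. It shows that, for non-separated problems, a better choice of σ-compact dual cannot replace such assumptions.

Allowing impulse controls does not remove this obstruction. Make $\nu$ a state, equal to the integral of a new control, at the price of two more coupling rows. Then $\nu$ is bounded even when the new control is a finite measure, so the first half of Proposition 6 is unchanged. The second half is unchanged because the function $Z$ constructed there is smooth.

We do not know whether three and five coupling rows are the least possible numbers. We also have not characterized the value functions of strictly feasible bounded problems. Corollary 3 shows only that such a function can touch an affine upper bound on an arbitrary compact convex set.
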